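# The Optimal Diversity of Compressive Classification and of Short Space–Time Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real or complex $N\times T$ signal, $T\le N$, belongs to one of $L$ equally likely classes and is observed in white Gaussian noise through an $M\times N$ i.i.d. Gaussian matrix. The classifier knows the matrix. The classes are designed without knowing it, under an average energy constraint. We determine the exact low-noise exponent of the smallest misclassification probability, averaged over the matrix, when $L$ grows as a positive power of the signal-to-noise ratio. The converse holds for arbitrary class distributions, and point-mass classes attain it. In the complex case, the result is the diversity–multiplexing tradeoff of the coherent i.i.d. Rayleigh channel for all antenna numbers and all block lengths below the number of transmit antennas. When $N\ge M+T$, we determine the smallest error probability up to constant factors.

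## I. Introduction

A few random linear measurements are often enough to identify the class of a high-dimensional signal. Reboredo, Renna, Calderbank and Rodrigues [1] analyzed this task for Gaussian mixtures through a diversity order, in analogy with multi-antenna communication, and proposed it as a criterion for designing dictionaries of classes. Their proposal raises a basic question: how much diversity can the best dictionary obtain from random measurements?

Later work bounded the number of measurements needed for given classes [2]. Nokleby, Rodrigues and Calderbank [3] let the number of classes grow as the noise vanishes and introduced a diversity–discrimination tradeoff. Their tradeoff is an average over randomly drawn classes, so it does not limit a designed dictionary.

The design question contains a problem in communication theory. A dictionary of point masses is a space–time code with $N$ transmit antennas, $M$ receive antennas and block length $T$. Zheng and Tse [4] showed that the best diversity equals the outage exponent when $T\ge M+N-1$, and gave bounds for shorter blocks. Elia, Kumar, Pawar, Kumar and Lu [5] extended the equality to $T\ge N$. Compressive classification lies in the remaining range $T<N$, where, to our knowledge, the tradeoff has been open.

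This paper determines the tradeoff throughout that range. The main contribution is the converse. It compares the collisions created by projecting a set of matrices from the left, which cause errors, with those created by projecting from the right, which the pigeonhole principle guarantees. The comparison uses the Loomis–Whitney inequality [7] and an anisotropic form of the high–low frequency argument of Guth, Solomon and Wang [6]. Achievability combines random coding, as in [4], with the division algebra codes of [5] after deleting columns.

We use the following notation. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $b\in\{1,2\}$ is its real dimension. Over $\mathbb R$, unitary means orthogonal. The norm $\|\cdot\|$ is the Frobenius norm, and $|\cdot|$ denotes measure or cardinality. Constants $C$ depend only on the dimensions and other fixed parameters. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for inequalities in both directions. Proofs are in the Appendices.

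## II. The Dictionary Design Problem

The measurement model is
$$Y=\Phi X+\sigma W,\tag{1}$$
where $X\in\mathbb F^{N\times T}$, and $\Phi\in\mathbb F^{M\times N}$ and $W\in\mathbb F^{M\times T}$ have i.i.d. standard Gaussian entries. The three matrices are independent. The model of [1] has $\mathbb F=\mathbb R$ and $T=1$. Larger $T$ describes several frames acquired by the same device.

A *dictionary* is a list of $L$ equally likely distributions for $X$, whose mixture satisfies $\mathbb E\|X\|^2\le1$. It may depend on $\sigma$ but not on $\Phi$. Let $P_{\rm err}$ be the error probability of the maximum a posteriori classifier that knows $\Phi$, averaged over $\Phi$. Let $P^*(L,\sigma)$ be its infimum over dictionaries. Unlike [1], we study the true error probability and average over $\Phi$.

Put $\rho=\sigma^{-b}$. The optimal diversity at rate $r>0$ is
$$d(r)=-\lim_{\sigma\to0}\frac{\log P^*(\lceil\rho^{rT}\rceil,\sigma)}{\log\rho}.$$
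Over $\mathbb C$ this is the normalization of [4]. Over $\mathbb R$, the exponent with respect to $\sigma^2$ used in [1] is $d(r)/2$.

Let $f_{M,N}$ be the piecewise linear function on $[0,\min(M,N)]$ that equals $(M-x)(N-x)$ at integers $x$. This is the outage exponent of [4]. We abbreviate
$$f=f_{M,N},\qquad p=N-T.$$

## III. The Case of High-Dimensional Signals

The first theorem covers, in particular, every single-frame problem with $M<N$.

**Theorem 1.** *Consider the model (1) with $N\ge M+T$. Uniformly in $L\ge2$ and $0<\sigma\le1$,*
$$P^*(L,\sigma)\asymp\min\{1,\;L\sigma^{bMT}\}.$$

Two consequences are worth noting:

- No dictionary improves on independently drawn class means by more than a constant factor.
- For $T=1$ the tradeoff is $M-r$. This agrees with the ensemble formula of [3] for affine classes of dimension zero, and it now bounds every dictionary.

## IV. The General Case

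### A. The tradeoff

**Theorem 2.** *Consider the model (1) with $T\le N$ and $0<r\le\min(M,N)$. Then $d(r)$ exists, is attained by point-mass classes, and equals*
$$d(r)=\min\Big\{f(x)+T(x-r):\ r\le x\le\min\big(M,\;p+rT/N\big)\Big\}.\tag{2}$$
*Explicitly, $d(r)=T(M-r)$ if $M\le p$. If $M>p$, put $j_*=\min\{T,\lfloor(M-p)/2\rfloor\}$. Then*
$$d(r)=\begin{cases}
f_{M,T}(rT/N),& r\le j_*N/T,\\
f(j_*+p)+T(j_*+p-r),& j_*N/T\le r\le j_*+p,\\
f(r),& r\ge j_*+p.
\end{cases}\tag{3}$$

The two forms agree because $f(x)+Tx$ has slope $2(c-p)-1-(M-p)$ on $[c-1,c]$, and because
$$f_{M,T}(y)=f(y+p)+p(T-y).\tag{4}$$

The three pieces of (3) have the following meaning:

- At high rates, errors come from an ill-conditioned measurement matrix, and the outage bound is tight.
- At intermediate rates, the random coding line is tight. This resembles the straight-line bound for error exponents [9].
- At low rates, the limit is the outage exponent of the *transposed* system, with $T$ transmit antennas and block length $N$.

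Together with [5], Theorem 2 gives the tradeoff of the coherent i.i.d. Rayleigh channel for every $(M,N,T)$.

### B. Left and right collisions

For $x\ge0$, let $D_x$ be the diagonal matrix, of the size required by context, with entries
$$\sigma^{-t_c},\qquad t_c=\min\{1,(x-c+1)_+\}.$$
It resolves $\lfloor x\rfloor$ coordinates fully and one more partially.

Consider a finite family of matrices $X_i$, with repetitions allowed. A *partner* of $i$ is an index $i'\ne i$ whose difference $\Delta=X_{i'}-X_i$ satisfies a stated condition. For Haar unitary $U$ and $V$, define:

- $\mathsf L_\kappa(x)$, the expected number of indices having a partner with $\|D_xU\Delta\|\le\kappa$;
- $\mathsf R_\kappa(y)$, the expected number of indices having a partner with $\|\Delta VD_y\|\le\kappa$.

For a single square $\Delta$, the left and right events with $x=y$ have the same probability. Their unions over many differences can overlap very differently. The next theorem controls this.

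**Theorem 3.** *Fix $T$, $K\ge1$, $y\in[0,T]$, an integer $m\ge2\lceil y\rceil$ and $\epsilon>0$. Put $F=f_{m,T}$. For all sufficiently small $\sigma$, every family of at most $\rho^K$ matrices in $\mathbb F^{T\times T}$ of norm at most $K$ satisfies*
$$\mathsf R_K(y)\le\rho^{\epsilon}\sup_{y\le x\le\min(m,T)}\rho^{F(y)-F(x)}\,\mathsf L_{\rho^\epsilon}(x).$$

No separation or algebraic structure is assumed.

## V. Numerical Examples

The table lists the vertices $(r,d)$ given by Theorem 2.

| $(M,N,T)$ | Optimal tradeoff | Outage bound |
|---|---|---|
| $(2,6,1)$ | $(0,2),(2,0)$ | $(0,12),(1,5),(2,0)$ |
| $(3,3,2)$ | $(0,6),(3/2,2),(2,1),(3,0)$ | $(0,9),(1,4),(2,1),(3,0)$ |
| $(3,4,3)$ | $(0,9),(4/3,4),(2,2),(3,0)$ | $(0,12),(1,6),(2,2),(3,0)$ |

Take $r=1$ in the last row. An optimal code on three of the four antennas has diversity $4$, the random coding bound is $5$, and the outage bound is $6$. The optimum is $21/4$.

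## VI. Conclusion

We have found the largest diversity that a dictionary of equally likely classes can obtain, on average, from Gaussian measurements when $T\le N$. The same formula settles the short-block tradeoff of the coherent i.i.d. Rayleigh channel. If the class covariances are prescribed, or the means must vanish, the converse still applies, but we do not claim that it is attained.

## Appendix A. Preliminaries

For a finite family and a symmetric convex body $\mathcal K$, put $\nu_{\mathcal K}(i)=|\{i':X_{i'}-X_i\in\mathcal K\}|$. This count includes $i$ itself.

**Lemma 1.**

(a) *If $\nu_{\mathcal K}\le\mu$ on a subfamily, then each translate of $\mathcal K$ contains $O(\mu)$ of its members.*

(b) *The number of pairs whose difference lies in a given translate of $\mathcal K$ is $O(\sum_i\nu_{\mathcal K}(i))$.*

(c) *Suppose $\mathcal K$ is covered by $v$ translates of each of a bounded number of symmetric convex bodies $\mathcal K_a$. Then, for a suitable $C$ and all $\mu\ge1$,*
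$$|\{i:\nu_{\mathcal K}(i)\ge C\mu v\}|\lesssim|\{i:\nu_{\mathcal K_a}(i)>\mu\text{ for all }a\}|.$$

*Proof.* By John's theorem, we can tile space by translates of a centered parallelotope $P$ with $P-P\subset\mathcal K\subset CP$. Each translate of $\mathcal K$ meets $O(1)$ tiles. This gives (a), and Cauchy–Schwarz gives (b).

For (c), call a tile full if it contains at least $C'\mu v$ points. Every point counted on the left is within $O(1)$ tiles of a full tile. The number of such points is therefore at most a constant times the population of the full tiles. Cover a full tile by $O(v)$ translates of $\mathcal K_a/2$. Only $O(\mu v)$ of its points can have $\nu_{\mathcal K_a}\le\mu$. For large $C'$, at least half of its points are counted on the right. ∎

The singular values $s_1\ge\dots\ge s_{\min(M,N)}$ of $\Phi$ have density proportional to [10]
$$e^{-b\sum s_c^2/2}\prod_c s_c^{b(|M-N|+1)-1}\prod_{c<c'}(s_c^2-s_{c'}^2)^b.\tag{5}$$
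The right singular basis can be taken Haar distributed and independent of them. Also, $f(x)=\sum_{c\le\min(M,N)}(M+N-2c+1)(1-t_c)$.

**Lemma 2.** *For $L$ point-mass classes, $\kappa\ge1$ and $0\le x\le\min(M,N)$,*
$$P_{\rm err}\gtrsim\kappa^{-bMN}\rho^{-f(x)}\,\mathsf L_\kappa(x)/L.$$

*Proof.* Put $a_c=\sigma^{1-t_c}/\kappa$. Integrating (5) over $4^{-c}a_c/2\le s_c\le4^{-c}a_c$ shows that $s_c\le a_c$ for all $c$ with probability $\gtrsim\kappa^{-bMN}\rho^{-f(x)}$. On this event, $\|D_xU\Delta\|\le\kappa$ implies $\|\Phi\Delta\|\le\sigma$.

Fix $\Phi$ and join the pairs with $\|\Phi\Delta\|\le\sigma$. The nonisolated vertices can be partitioned into stars with at least two vertices. Adjacent output laws have total variation distance at most a constant $\delta<1$. On a star with $q$ vertices, the conditional probabilities of a correct decision sum to at most $1+(q-1)\delta$. The conditional error probabilities therefore sum to at least $q(1-\delta)/2$. ∎

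The next proof adapts the covering idea behind Stein's reverse weak-type inequality [8].

**Lemma 3.** *If $k+u\le N$, every family of $L\ge2$ matrices in $\mathbb F^{N\times u}$ of norm at most $2$ satisfies*
$$\mathsf L_C(k)\gtrsim L\min\{1,L\rho^{-ku}\}.$$

*Proof.* Assume $q=bku>0$, as otherwise the claim is trivial. Let $B_i$ be the first $k$ rows of $UX_i$ and $A_i$ the next $u$ rows. Put $z_i(E)=B_i+EA_i$ for $E\in\mathbb F^{k\times u}$. Both $E$ and $z_i$ have real dimension $q$.

The columns of $U\Delta$ lie in a uniformly random $u$-dimensional subspace. Hence, for each pair, with probability $\gtrsim1$ there is an $E$ with $\|E\|\le1$ and $z_i(E)=z_{i'}(E)$. Mark one such $E$. Index $i$ receives $m_i\le L-1$ marks, counted with multiplicity, and $\mathbb Em_i\gtrsim L$.

Call $i$ *crowded* at $E$ if another $z_{i'}(E)$ is within $8\sigma$ of $z_i(E)$, or if at least $C_0(t/\sigma)^q$ of them are within $8t$ for some $t\ge\sigma$. Around each mark of $i$, take the largest radius $t=2^a\sigma\le1$, with $a\ge0$ an integer, whose ball contains at least $C_0(t/\sigma)^q$ marks of $i$. Take $t=\sigma$ if there is none. The index $i$ is crowded throughout these balls.

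Unless some radius exceeds $1/4$, each tripled ball contains $O((t/\sigma)^q)$ marks. By Vitali's covering lemma, $i$ is crowded on a subset of $\{\|E\|\le2\}$ of measure $\gtrsim\min\{1,m_i\sigma^q\}$.

Now fix $E$. By Besicovitch's theorem, the points crowded in the second sense are covered by witnessing balls of bounded overlap. A ball of radius $8t$ contains $O((t/\sigma)^q)$ points with no partner within $8\sigma$. For large $C_0$, the number of crowded indices is thus at most a constant times the number having such a partner.

For fixed $E$, the row space of $[I,E,0]U$ is uniform, and the singular values of this matrix are at least one. The expected number of indices with such a partner is therefore at most $\mathsf L_C(k)$. Integrate over $E$, take expectations, and use $\min\{1,m_i\sigma^q\}\ge(m_i/L)\min\{1,L\sigma^q\}$. ∎

## Appendix B. Achievability in Theorems 1 and 2

Define $x(\Phi)$ by $\det(I+\Phi\Phi^*/\sigma^2)^{b/2}=\rho^{x(\Phi)}$. The outage estimate of [4] is
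$$\mathbb P\{x(\Phi)\le x\}\le\rho^{-f(x)+o(1)}.\tag{6}$$
It holds over both fields. Indeed, by (5), a dyadic cell $s_c\asymp\sigma^{\alpha_c}$ has probability $\lesssim\rho^{-\sum(M+N-2c+1)\alpha_c}$, and singular values above $\log\rho$ are negligible. Minimizing the exponent subject to $\alpha_c\ge0$ and $\sum(1-\alpha_c)_+\le x$ gives $f(x)$.

For points in the unit ball, the pairwise error probability given $\Phi$ is at most
$$C\exp\big(-(\|\Delta\|^2+\|\Phi\Delta\|^2/\sigma^2)/8\big).\tag{7}$$

**Random dictionaries.** Draw the points independently and uniformly from the unit ball. Then $\Delta$ has bounded density, so integrating (7) gives
$$P^*\lesssim\mathbb E\min\{1,L\rho^{-Tx(\Phi)}\}.$$
If $N\ge M+T$, then $\mathbb E\prod s_c^{-bT}<\infty$ by (5). This proves the upper bound in Theorem 1. In general, (6) gives the exponent
$$\min_{r\le x\le\min(M,N)}\{f(x)+T(x-r)\},$$
which equals (2) when $M\le p$ or $r\ge j_*N/T$.

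**Algebraic dictionaries.** Suppose $y=rT/N\le j_*$. There is a full lattice in $\mathbb F^{N\times N}$ whose nonzero elements have $|\det|\ge1$. Over $\mathbb C$, it is the order of a cyclic division algebra constructed in [5, Sections II–III]. Over $\mathbb R$, use the same construction with center $\mathbb Q$. Take the totally real cyclic subfield of degree $N$ in the $q$th cyclotomic field, where $q\equiv1\pmod{2N}$ is prime, and take an inert prime as the non-norm element.

Choose $L$ lattice points in a ball of radius $\asymp L^{1/(bN^2)}$, and scale them into the unit ball. Their differences have $|\det|\gtrsim\sigma^y$. Keep the first $T$ columns. By Hadamard's inequality, every resulting difference satisfies $\det(\Delta^*\Delta)^{1/2}\gtrsim\sigma^y$.

Let $\tilde\Phi$ be a $T\times M$ standard Gaussian matrix. The variables $\|\Phi\Delta\|$ and $\|\Delta\tilde\Phi\|$ have the same law. So, with $S=(I+\tilde\Phi\tilde\Phi^*/\sigma^2)^{1/2}$, the union bound for class $i$ is at most
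$$C\,\mathbb E\sum_{i'\ne i}e^{-\|(X_{i'}-X_i)S\|^2/8}.$$
If $x(\tilde\Phi)=x$, the points $X_iS$ are separated by $\gtrsim\sigma^{(y-x)/T}$ in real dimension $bNT$. The sum is therefore $O(\rho^{N(y-x)})$. It is smaller than every power of $\sigma$ when $x\ge y+\epsilon$.

By (6), the exponent is at least $\min_{0\le x\le y}\{f_{M,T}(x)+N(y-x)\}$. On $[0,j_*]$, the slope of $f_{M,T}$ is at most $-(N+1)$. The minimum is thus $f_{M,T}(y)$. ∎

## Appendix C. Converses in Theorems 1 and 2

Draw one independent sample from each class, and let the signal be the sample of the true class. Revealing the whole list can only help the classifier. With probability at least $1/2$, more than half of the samples have norm at most $2$. It therefore suffices to treat point masses of norm at most $2$, with $L$ changed by at most a factor of two.

If $M\le p$, apply Lemma 3 with $(k,u)=(M,T)$ and Lemma 2 with $x=M$. This proves both converses in that case.

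For $x<r$, the points $D_xUX_i$ occupy $O(\rho^{Tx})$ cells of unit diameter, so $\mathsf L_1(x)\ge L/2$ for small $\sigma$. Lemma 2 gives the upper bound $f(r)$ on the diversity.

It remains to treat the first two pieces of (3). Let $U_1$ be the first $p$ rows of a Haar unitary matrix, and $U_2$ the remaining rows. Let $\pi$ be the probability, over $U_1$, $V$ and a uniform index, of having a partner with
$$\|U_1\Delta\|\le C\sigma,\qquad\|\Delta VD_y\|\le C.$$

*Intermediate rates.* Suppose $j_*N/T<r<j_*+p$, and take $y=j_*$. For fixed $V$, partition the first $y$ columns of the $X_iV$ into $O(\rho^{Ny})$ cells of diameter $\sigma$. At least half of the points lie in cells of population $\gtrsim L\rho^{-Ny}$, which tends to infinity. Apply Lemma 3 with $k=p$ to the remaining $T-y$ columns in each such cell. This gives
$$\pi\gtrsim\rho^{-T(y+p-r)}.\tag{8}$$

*Low rates.* Suppose $r\le j_*N/T$, and take $0\le y<rT/N$. For each $V$, the pigeonhole principle gives at least half of the points a partner with $\|\Delta VD_y\|\le1$. Fix such a difference, and write $B=U_1\Delta$ and $A=U_2\Delta$.

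With probability $\gtrsim1$, some $E_0$ with $\|E_0\|\le1$ satisfies $B+E_0A=0$. The set $\{EA:\|E\|\le1\}$ is covered by $O(\rho^{p(T-y)})$ balls of radius $\sigma$. Hence $\|B+EA\|\le2\sigma$ on a subset of $\{\|E\|\le3\}$ of measure $\gtrsim\rho^{-p(T-y)}$. Averaging over $E$ as in Lemma 3 gives
$$\pi\gtrsim\rho^{-p(T-y)}.\tag{9}$$

*Passage to square matrices.* In both cases, partition the values $U_1X_i$ by a randomly shifted grid of side $C'\sigma$, with $C'$ large. Each cell gives a family of square matrices $U_2X_i$. A pair with $\|U_1\Delta\|\le C\sigma$ shares a cell with probability at least $1/2$. Also, multiplying $U_2$ on the left by an independent Haar matrix preserves the joint law of $(U_1,U_2)$. Therefore
$$\mathbb E\sum_{\rm cells}\mathsf R_C(y)\ge\pi L/2,\qquad
\mathbb E\sum_{\rm cells}\mathsf L_\kappa(x)\le\mathsf L_{C\kappa}(x+p),$$
where the last quantity refers to the whole dictionary.

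Apply Theorem 3 in each cell with $m=M-p$, so that $F(x)=f(x+p)$. Since $\mathsf L_\kappa(x)$ is nonincreasing in $x$, the supremum can be replaced by a sum over a grid of mesh $\epsilon$, at a cost $\rho^{C\epsilon}$. Lemma 2 now gives
$$P_{\rm err}\gtrsim\rho^{-f(y+p)-C\epsilon}\,\pi.$$
Let $\epsilon\to0$. Then (8) gives the middle piece of (3). The first piece follows from (9) and (4) as $y\uparrow rT/N$. ∎

## Appendix D. Proof of Theorem 3

The case $y=0$ is immediate. Otherwise put
$$j=\lceil y\rceil,\qquad u=T-j,\qquad J=\min(j,u),\qquad\ell=\rho^\epsilon,$$
with $1/\epsilon$ an integer. Write $A\lessapprox B$ if $A\le\ell^CB$ for small $\sigma$, with $C$ independent of $\epsilon$. Such losses are allowed, since $\epsilon$ is arbitrary. The symbol $\Lambda$ denotes a factor of the form $C(\log\rho)^C$, which may change from line to line.

**Charts.** Rotate the family on the left by a unitary matrix, to be chosen below. A *chart* divides the rows of $X_i$ into $j$ rows $B_i$ and $u$ rows $A_i$. Denote the rows of $A_i$ by $a_{i1},\dots,a_{iu}$, and put
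$$z_i(E)=B_i+EA_i,\qquad E\in\mathbb F^{j\times u}.$$
For $\tau\in[0,1]^u$, say that $i$ has a *$\tau$-collision* at $E$ if some $i'\ne i$ satisfies
$$\|z_{i'}(E)-z_i(E)\|\le\ell\sigma,\qquad\|a_{i'c}-a_{ic}\|\le\sigma^{\tau_c}\quad(1\le c\le u).$$
Call the collision *tight* if the first bound holds with $\sigma$ in place of $\ell\sigma$. A tight collision remains a collision when the columns of $E$ with $\tau_c=1$ each move by at most one.

For an integer $n$ and $0\le\theta\le1$, say that $\tau$ has *size* $s=n+\theta$ if it is a permutation of $(1,\dots,1,\theta,0,\dots,0)$ with $n$ leading ones. Put
$$Q(s)=sT-ns-(n+1)\theta.$$
This interpolates $s(T-s)$ linearly between integers. Define
$$\beta_i=\sum_{\rm charts}\ \sum_{\tau}\rho^{Q(s)}\,\big|\{E:\|E\|\le2\ell,\ i\text{ has a }\tau\text{-collision at }E\}\big|,\qquad\beta=\sum_i\beta_i,$$
where $\tau$ runs over the vectors of size $s\in\epsilon\mathbb Z\cap[0,J]$. A zero-dimensional space has measure one. By rounding down, the collision set for any $\tau$ of size $s\le J$ has measure $\lessapprox\beta_i\rho^{-Q(s)}$.

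Fix $E$ and $\tau$. Apply Gram–Schmidt to the rows of $[I,E]$, followed by the remaining coordinate rows in decreasing order of $\tau_c$. This multiplies them by a lower triangular matrix of norm $O(\ell)$. A $\tau$-collision therefore implies $\|D_{j+s}U\Delta\|\le\ell^3$ in the resulting orthonormal basis $U$. If the initial rotation is Haar, so is this basis. We can thus fix the rotation so that
$$\beta\lessapprox\sup_{0\le s\le J}\rho^{Q(s)}\mathsf L_{\ell^3}(j+s).\tag{10}$$

**Expurgation.** Delete all indices with $\beta_i>\ell^{-C_1}$, where $C_1$ is a large constant. At most $\ell^{C_1}\beta$ indices are deleted. Two retained indices with the same deleted partner are partners of each other at twice the tolerance. Hence
$$\mathsf R_K(y)\le2\ell^{C_1}\beta+\mathsf R'_{2K}(y),\tag{11}$$
where the prime refers to the retained family. From now on, all counts refer to that family.

Let $\mathcal B$ be the set of $E$ whose entries have modulus at most one. For any constant $K'\ge2K$, put
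$$\nu(i,E)=|\{i':\|z_{i'}(E)-z_i(E)\|\le K'\sigma\}|.$$
Appendix E proves the following estimate.

**Proposition 1.** *In each chart,*
$$\sum_i\int_{\mathcal B}\min\{\nu(i,E)-1,\rho^{jT}\}\,dE\lessapprox\beta.$$

**Completion of the proof.** Partition the unitary group into $O(\rho^{yT})$ cells on which the $c$th column varies by at most $\sigma^{t_c}$, with $t_c$ taken from $D_y$. On each cell, $\|\Delta VD_y\|$ varies by $O(1)$. For each $i$, we can therefore select $O(\rho^{yT})$ partners that account for all its right collisions, at a larger constant tolerance.

For square $\Delta$, the variables $\|\Delta VD_y\|$ and $\|D_yU\Delta\|$ have the same law. Let $\nu^x(i)$ count the indices with $\|D_xU\Delta\|\le C$, including $i$. The union bound over the selected partners gives
$$\mathsf R'_{2K}(y)\lesssim\mathbb E\sum_i\min\{\nu^y(i)-1,\rho^{jT}\}.$$
For $x\ge y$, the body defining $\nu^y$ is covered by $O(\rho^{(x-y)T})$ translates of the body defining $\nu^x$. Apply Lemma 1(c) at each dyadic level of $\nu^y$. Use $\mu=1$ and a suitable $x\le j$ for levels up to $C\rho^{(j-y)T}$, and use $x=j$ for higher levels. This gives
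$$\mathsf R'_{2K}(y)\lessapprox\sup_{y\le x\le j}\rho^{(x-y)T}\mathsf L_C(x)+\rho^{(j-y)T}\,\mathbb E\sum_i\min\{\nu^j(i)-1,\rho^{jT}\}.$$

By choosing a largest minor, every $j$-dimensional row space is represented in some chart by $[I,E]$ with $E\in\mathcal B$. The uniform measure has bounded density in each chart. Proposition 1 therefore bounds the last expectation by $\ell^C\beta$.

Finally, $m\ge2j$ implies $F(y)-F(x)\ge T(x-y)$ for $y\le x\le j$, and $F(j)-F(j+s)\ge Q(s)$ for $s\le J$. Combining these facts with (10) and (11) proves the theorem. ∎

## Appendix E. Proof of Proposition 1

If $u=0$, expurgation has removed every collision. Assume $u\ge1$.

### 1) A first bound on multiplicities

Let $\Omega^S$ be the projection of a set $\Omega\subset\mathbb F^{j\times u}$ that deletes the columns in $S$. The Loomis–Whitney inequality [7], applied $q$ times with columns as coordinates, gives $|\Omega|^{1-q/u}\le\max_{|S|=q}|\Omega^S|$. Since $\beta_i\le\ell^{-C_1}$, for $0<t\le\ell$ we obtain
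$$\max_{|S|=q}|\Omega^S|\lessapprox t\beta_i\rho^{-a(1-q/u)}\quad\Longrightarrow\quad|\Omega|\lessapprox t\beta_i\rho^{-a}.\tag{12}$$
For $q=u$, the hypothesis forces $\Omega=\emptyset$. Whenever we use (12), the constant in its hypothesis is independent of $C_1$, and we choose $C_1$ larger than all these constants plus one.

Let $\nu_x(i,E)$ count the indices in $\nu(i,E)$ that also satisfy $\|a_{i'1}-a_{i1}\|\le K'\sigma^x$. Thus $\nu_0=\nu$. Put
$$\mathcal P(x,\mu)=\sum_i|\{E:\|E\|\le\ell,\ \nu_x(i,E)\ge\mu\}|.$$
For an integer $0\le n<J$, let $k=n+1$, $0\le x\le\theta\le1$ and $s=n+\theta$. We claim that
$$\mathcal P(x,\ell\rho^{(s-x)T})\lessapprox\beta\rho^{-sT+k(\theta-n^2/T)},\tag{13}$$
$$\mathcal P(0,\ell\rho^{kT})\lessapprox\beta\rho^{-kT},\tag{14}$$
and that the left side of (14) vanishes if $k=u$.

By Lemma 1(c), the left side of (13) is $\lesssim\sum_i|\Omega_i|$. Here $\Omega_i$ is the set of $E$ with $\|E\|\le\ell$ at which $i$ has a tight $\tau$-collision for every $\tau$ of size $s$ with $\tau_1\ge x$. For each $n$-set $S$, one such $\tau$ equals one on $S$. Moving those columns shows that $|\Omega_i^S|\lessapprox\beta_i\rho^{-Q(s)}$.

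Since $j\ge k$, we have $Q(s)\ge s(u-n)+nk$. Hence
$$\frac{u}{u-n}Q(s)\ge Q(s)+ns+\frac{n^2k}{T}=sT-k\theta+\frac{n^2k}{T},$$
and (12) gives (13). The same argument with $k$-sets gives (14) and the vanishing statement, because $Q(k)\ge kT(1-k/u)$.

### 2) The dominant multiplicity and a frequency decomposition

For a power of two $\lambda\in[2,\ell^2\rho^{JT}]$, put
$$\mathcal H(E)=\{i:\lambda\le\nu(i,E)<2\lambda\},\qquad\mathcal M=\lambda\int_{\mathcal B}|\mathcal H(E)|\,dE.$$
Choose $\lambda$ to maximize $\mathcal M$. Higher multiplicities are handled by (14) with $k=J$. It therefore suffices to prove $\mathcal M\lessapprox\beta$.

This follows from the definition of $\beta$ if $\lambda\le\ell^2$. Otherwise write $\lambda=\ell^2\rho^{sT}$, with $s=n+\theta$, $0<\theta\le1$ and $k=n+1\le J\le T/2$. By (13) with $x=0$, we may assume
$$\theta\ge n^2/T+2\epsilon.\tag{15}$$
In particular, $n^2\le T$. Put
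$$\gamma=\min\Big\{1,\frac{\theta T}{T-k}\Big\},\qquad\alpha=n^2(1-\gamma).$$

Choose nonnegative Schwartz functions $\varphi$ on $\mathbb F^{j\times T}$ and $\vartheta$ on $\mathbb F^{j\times u}$, with Fourier support in the unit ball. Require $\varphi\ge1$ on the ball of radius $K'+1$, and $\vartheta\ge1$ on $\mathcal B$. Define
$$\varphi_i(E,z)=\vartheta(E)\,\varphi\Big(\frac{z-z_i(E)}{\sigma}\Big),\qquad g=\sum_i\varphi_i,\qquad h=\mathbf 1_{\mathcal B}(E)\sum_{i\in\mathcal H(E)}\varphi_i.$$
Integrals use the measure $\rho^{jT}dE\,dz$. The definitions and Lemma 1(a) give
$$\|h\|_\infty\lesssim\lambda,\qquad\|h\|_1\lesssim\mathcal M/\lambda,\qquad\langle g,h\rangle\gtrsim\mathcal M.\tag{16}$$

Let $\psi$ be a smooth real function of the singular values of a $k\times T$ matrix, supported where they all lie in $[1/2,2]$. By invariance of Haar measure, we can normalize it so that
$$\int_{GL_k(\mathbb F)}\psi(G_0^*\eta_0)^2\,dG_0=1$$
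for every $\eta_0$ of rank $k$. This is a Calderón reproducing formula.

Let $\mathcal G$ be the measure space of products $G=VG_0$. Here $V$ is a uniformly random $j\times k$ isometry, and $G_0$ has singular values in $[\sigma/2,\sigma^\gamma]$. If $\gamma=1$, take $\mathcal G$ empty instead. In singular values, Haar measure on $GL_k$ is proportional to
$$\prod_{c<c'}\Big|\frac{s_c}{s_{c'}}-\frac{s_{c'}}{s_c}\Big|^b\prod_c\frac{ds_c}{s_c}.$$
Since $\lfloor k^2/4\rfloor\le n^2$, it follows that $|\mathcal G|\le\Lambda\rho^\alpha$.

Let $\eta$ be the frequency dual to $z$, and let $\Psi_G$ be the operator with multiplier $\psi(G^*\eta)$. It is convolution with a linear image of a fixed finite measure, so it is uniformly bounded on $L^1$ and $L^\infty$. Put
$$\chi=1-\int_{\mathcal G}\Psi_G^2\,dG.$$
Its multiplier lies in $[0,1]$. In particular,
$$\int_{\mathcal G}\|\Psi_G\phi\|_2^2\,dG\le\|\phi\|_2^2.\tag{17}$$

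### 3) High frequencies

Assume $\gamma<1$ in this step. Fix a cube of bounded side containing all the $a_{i1}$. For a dyadic subcube $\omega$, put $g_\omega=\sum_{a_{i1}\in\omega}\varphi_i$. Define
$$I(x,\mu)=\mu\int_{\mathcal G}\sum_\omega\int\big(|\Psi_Gg_\omega|-\mu\big)_+\,dG,$$
where $\omega$ runs over generation $\lfloor x\log_2(1/\sigma)\rfloor$. We will show that
$$I(0,\mu)\lessapprox\beta\qquad\text{for }\ell^2\rho^{nT}\le\mu\le\lambda.\tag{18}$$
We use the elementary inequality
$$\mu\big(|\phi_0+\phi_1+\phi_2|-\mu\big)_+\le|\phi_1|^2+\mu|\phi_2|\qquad\text{if }|\phi_0|\le\mu/2.\tag{19}$$

*Passing to smaller cubes.* Let $x\le x'\le\gamma$ and $v=\rho^{x'-x}$. Each cube $\omega$ at level $x$ has $O(v^T)$ subcubes $\omega'$ at level $x'$. Denote their centers by $a_{\omega'}$.

Let $\xi$ be dual to the first column of $E$. The spectrum of $\varphi_i$ satisfies $\|\xi+\eta a_{i1}^*\|\le1$. Since $\|G\|\lesssim\sigma^{x'}$, the spectrum of $\Psi_Gg_{\omega'}$ satisfies
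$$G^*\eta\in\operatorname{supp}\psi,\qquad\|\sigma^{-x'}G^*(\xi+\eta a_{\omega'}^*)\|\le C.$$
Choose a fixed smooth compactly supported function of these two expressions that equals one on this set. Require the singular values of $G^*\eta$ to lie in $[1/4,4]$ on its support. The resulting multiplier $\Pi_{\omega'}$ fixes $\Psi_Gg_{\omega'}$ and is uniformly bounded on $L^1$ and $L^\infty$.

At a given frequency, $\Pi_{\omega'}\ne0$ confines $a_{\omega'}$ to an $O(\sigma^{x'})$-neighborhood of an affine subspace of codimension $k$ over $\mathbb F$. This allows only $O(v^{T-k})$ subcubes of $\omega$. By Plancherel,
$$\Big\|\sum_{\omega'\subset\omega}\Pi_{\omega'}\phi_{\omega'}\Big\|_2^2\lesssim v^{T-k}\sum_{\omega'\subset\omega}\|\phi_{\omega'}\|_2^2$$
for arbitrary functions $\phi_{\omega'}$.

Put $\mu_0=\mu v^{-T}/C$, with $C$ large. Split each $\Psi_Gg_{\omega'}$ according to its modulus, at $2\mu_0$ and $2\mu_0v^k$. Apply $\Pi_{\omega'}$ to the three parts and sum over $\omega'\subset\omega$. Estimate the three sums in $L^\infty$, $L^2$ and $L^1$, respectively. By (19) and a dyadic decomposition of the middle part,
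$$I(x,\mu)\le\Lambda\,v^{T-k}\sup_{\mu_0\le\mu'\le\mu_0v^k}I(x',\mu').\tag{20}$$

*Iteration.* Write $\mu\asymp\ell^2\rho^{nT+t}$. Initially $x=0$ and $0\le t\le\theta T$. Apply (20) with $x'=x+t/T$. The new parameter satisfies $0\le t'\le kt/T\le t/2$, and
$$(T-k)x'+t'\le(T-k)x+t\le\theta T.$$
Thus $x'\le\gamma$ at every step. After $O(\log(1/\epsilon))$ steps we have $t\le\epsilon$, and the accumulated factor is $\lessapprox\rho^{x(T-k)}$. The accumulated constants depend on $\epsilon$ but not on $\sigma$.

*The final level.* For $\|E\|>\ell$, the integrand of $I$ vanishes, because $\vartheta$ decays rapidly and the family has at most $\rho^K$ members. For other $E$, split the terms of $g_\omega$ according to $\nu_x(i,E)$, at $\ell\rho^{nT}$ and $\ell\rho^{nT+\alpha}$.

The first part is $o(\mu)$ in $L^\infty$ by Lemma 1(a). For the second part, use (17) and apply Lemma 1(a) at each dyadic level. For the third, use the $L^1$ bound and $|\mathcal G|\le\Lambda\rho^\alpha$. Then (19) gives
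$$I(x,\mu)\lessapprox\sup_{0\le a\le\alpha}\rho^{nT+a}\,\mathcal P(x,\ell\rho^{nT+a}).$$
Since $x+a/T\le\gamma+(1-\gamma)n^2/T\le1$, we may apply (13) with $x+a/T$ in place of $\theta$. As $a\le n^2$, it gives $I(x,\mu)\lessapprox\beta\rho^{-x(T-k)}$. This proves (18).

*Consequence.* Put $\mu_1=\lambda\rho^{-\alpha}\ell^{-2}$, which is at least $\ell^2\rho^{nT}$ by (15). In
$$\langle(1-\chi)g,h\rangle=\int_{\mathcal G}\langle\Psi_Gg,\Psi_Gh\rangle\,dG,$$
split $\Psi_Gg$ according to its modulus, at $2\mu_1$ and $2\lambda$. The first part contributes $\lesssim\mu_1|\mathcal G|\,\|h\|_1=o(\mathcal M)$. The second contributes $\lessapprox(\beta\mathcal M)^{1/2}$, by (16)–(18) and Cauchy–Schwarz. The third contributes $\lesssim I(0,\lambda)\lessapprox\beta$.

By (16), either $\mathcal M\lessapprox\beta$ and we are done, or $\langle\chi g,h\rangle\gtrsim\mathcal M$. The latter also holds when $\gamma=1$.

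### 4) Low frequencies

The operator $\chi$ acts only in $z$, and its norms on $L^1$ and $L^\infty$ are at most $\Lambda\rho^\alpha$. On $\mathcal B$, split the terms of $g$ into three groups.

- Terms with $\nu=1$ contribute at most $\Lambda\rho^\alpha\mathcal M/\lambda=o(\mathcal M)$ to $\langle\chi g,h\rangle$.
- Terms with $\nu\ge\ell^2\rho^{kT}$ contribute $\lessapprox\rho^\alpha\lambda\beta\rho^{-kT}\lessapprox\beta$, by (14) and $\alpha\le T(1-\theta)$.
- The sum of the remaining terms has squared $L^2$ norm at most $\Lambda\mathcal M$, by the choice of $\lambda$.

By Cauchy–Schwarz, we may therefore assume
$$\langle h,\chi h\rangle\ge\|\chi h\|_2^2\ge\mathcal M/\Lambda.\tag{21}$$

Put $\alpha_0=n(1-\gamma)$, and let $e$ be a uniform unit vector in $\mathbb F^j$. On the spectrum of $h$, where $\|\eta\|\le1/\sigma$, we have
$$\chi(\eta)\lesssim\rho^{\alpha_0}\,\mathbb P_e\{\|e^*\eta\|\le3\sigma^{-\gamma}\}.$$
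This is trivial if $\gamma=1$. Otherwise, the integral over $G_0$ equals one unless $V^*\eta$ has a singular value at most $2\sigma^{-\gamma}$. In that event, a uniform unit vector in the range of $V$ is within $\sigma^{1-\gamma}$ of the corresponding line with probability $\gtrsim\rho^{-\alpha_0}$. Averaging over $V$ proves the bound.

Let $\zeta\in\mathbb F^{1\times T}$ have a smooth density with small support and nonnegative Fourier transform. That transform is at least $1/2$ on the ball of radius $3$. By Plancherel,
$$\langle h,\chi h\rangle\lesssim\rho^{\alpha_0}\,\mathbb E_{e,\zeta}\langle h,\,h(\cdot,\cdot+\sigma^\gamma e\zeta)\rangle.$$

Let $\mathcal K_e$ be the ellipsoid with semiaxes $\sigma^\gamma$ along $e\,\mathbb F^{1\times T}$ and $\sigma$ along its orthogonal complement. The contribution of a pair $i,i'$ to the last expectation is $O(\rho^{-(1-\gamma)T})$, and decays rapidly as $z_{i'}-z_i$ leaves $\mathcal K_e$. Define
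$$\mathcal D(i,E,e)=\rho^{-(1-\gamma)T}\,|\{i'\in\mathcal H(E):z_{i'}(E)-z_i(E)\in\mathcal K_e\}|.$$
Lemma 1(a) gives $\mathcal D\lesssim\lambda$. Lemma 1(b) and (21) give
$$\mathbb E_e\int_{\mathcal B}\sum_{i\in\mathcal H(E)}\mathcal D\,dE\ge\rho^{-\alpha_0}\mathcal M/\Lambda.$$

Values of $\mathcal D$ below $\lambda\rho^{-\alpha_0}/\ell$ are negligible here. Hence there is a $\mu$ with $\lambda\rho^{-\alpha_0}/\ell\le\mu\lesssim\lambda$ for which the triples $(i,E,e)$ with $\mathcal D\ge\mu$ have measure at least
$$\frac{\pi_0\mathcal M}{\Lambda\lambda},\qquad\text{where }\pi_0=\rho^{-\alpha_0}\lambda/\mu.\tag{22}$$
Choose $s_1=n+\theta_1\in[s-\alpha_0/T,\,s]$ with $\ell\rho^{s_1T}\le\mu\lesssim\ell^2\rho^{s_1T}$. Then $\theta_1>0$ by (15). Put $\delta=\gamma-\theta_1\ge0$. Since $\gamma(T-k)\le\theta T$ and $k\le j$,
$$\delta\le\frac{k\gamma+n(1-\gamma)}{T}=\frac{n+\gamma}{T}\le\frac{s}{T-k}\le\frac su.\tag{23}$$

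### 5) From low frequencies to collisions

Let $w$ be uniform in the ball of radius $\sigma^\delta$ in $\mathbb F^j$, and take $e=w/\|w\|$. For each $k$-set $S$ of columns, fix $c\in S$. Let $\tau^S$ equal $\theta_1$ at $c$, one on the rest of $S$, and zero elsewhere. Call $(i,E,w)$ *good* if $E\in\mathcal B$, $i\in\mathcal H(E)$, and for every $S$ the index $i$ has a tight $\tau^S$-collision after $w$ is added to column $c$ of $E$.

Fix $E$, $w$ and $S$. Partition the possible differences of the $A_i$ into $O(\rho^{s_1T})$ cells at resolution $\tau^S$. Within one cell, $w(a_{i'c}-a_{ic})$ stays in a translate of $C\mathcal K_e$, because $\delta+\theta_1=\gamma$. The differences counted by $\mathcal D$ thus lie in a convex body covered by $O(\rho^{s_1T+(1-\gamma)T})$ translates of the body defining the shifted tight collision.

Apply Lemma 1(c) to $\mathcal H(E)$. Since $\mu\ge\ell\rho^{s_1T}$, the good triples also have measure at least the quantity in (22).

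Let $\pi_i(E)$ be the probability over $w$ that $(i,E,w)$ is good. Pairs $(i,E)$ with $\pi_i(E)<\pi_0/\ell$ contribute at most $\pi_0\mathcal M/(\ell\lambda)$, which is negligible. For $\pi'\ge\pi_0/\ell$, put $\Omega=\{E:\pi_i(E)\ge\pi'\}$.

Above each point of $\Omega^S$, the index $i$ has $\tau^S$-collisions on a set of measure $\gtrsim\pi'\rho^{-j\delta}$. To see this, use the good shifts in column $c$ and all shifts of norm at most one in the other columns of $S$. Therefore
$$|\Omega^S|\lessapprox\frac{\beta_i\rho^{-Q(s_1)+j\delta}}{\pi'}\lessapprox\frac{\pi_0}{\pi'}\,\beta_i\,\rho^{-sT+ks_1+(j-n)\delta}.$$
The second inequality uses $1/\pi_0\lessapprox\rho^{\alpha_0+(s_1-s)T}$ and $\alpha_0=n(1-\theta_1)-n\delta$. By (23),
$$ks_1+(j-n)\delta\le ks+js/u\le ksT/u.$$
Now (12), with $q=k$ and $a=sT$, gives $|\Omega|\lessapprox(\pi_0/\pi')\beta_i\rho^{-sT}$.

Summing over $i$ and over dyadic $\pi'$ shows that the remaining good triples have measure $\lessapprox\pi_0\beta\rho^{-sT}$. Comparison with (22) gives $\mathcal M\lessapprox\lambda\beta\rho^{-sT}\lessapprox\beta$. ∎
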